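# A projection-type method for semistrictly quasimonotone variational inequalities under any fixed relative error below one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized variational inequalities whose mapping can be evaluated only with an adversarial error, which may be a fixed fraction $\rho<1$ of the computed residual. Suppose that the mapping is semistrictly quasimonotone (for example, pseudomonotone) and Lipschitz with known constant $L$, and that a dual solution lies within distance $R$ of the starting point. We give a deterministic projection-type method that reaches residual $2\varepsilon$ in $O_\rho((1+LR/\varepsilon)^{p})$ evaluations, independently of the dimension, where $p\le 2+1300/\ln(1/\rho)$. The result extends to any known modulus of continuity. For this larger class, no deterministic method has a dimension-free exponent below $\pi/\arccos\rho$, so our exponent is asymptotically optimal as $\rho\to0$. We also show that the existence of a dual solution, which suffices for exact evaluations, yields no dimension-free deterministic bound by itself for any $\rho>0$.

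**Keywords:** Projection method, generalized variational inequality, dual variational inequality, semistrict quasimonotonicity, relative error.

**2020 MSC:** 90C33, 90C60, 65K15.

## 1. Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, $P_C$ is the projection onto $C$, and $F:C\rightrightarrows\mathbb R^n$ has nonempty values. The generalized variational inequality GVI$(F,C)$ asks for $x\in C$ and $\xi\in F(x)$ with $\langle\xi,y-x\rangle\ge0$ for all $y\in C$. For a fixed $\mu>0$, this means that the residual

$$e(x,\xi):=\mu^{-1}\|x-P_C(x-\mu\xi)\|$$

vanishes. A *dual solution* is a point $x^*\in C$ with

$$\langle\eta,y-x^*\rangle\ge0\quad\text{for all }y\in C,\ \eta\in F(y).$$

We write $\mathrm{SOL}_D(F,C)$ for the set of dual solutions.

Early projection methods for GVI$(F,C)$ assumed pseudomonotonicity, or at least that every solution is a dual solution [9, 13]. Ye and He [20] showed that, for single-valued $F$, it is enough that one dual solution exists. Zhu and Tang [21] and Burachik and Díaz Millán [3] extended this to continuous set-valued mappings. Zhu and Tang singled out the semistrictly quasimonotone mappings of Konnov [12] as a class newly covered, and left the rate of convergence open. Complexity bounds based on a dual solution are known for Hölder or Lipschitz single-valued mappings [1, 6], and for inclusions with a computable resolvent [17].

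These arguments use each evaluation to produce a halfspace containing the dual solutions. An error tilts that halfspace, and the damage is proportional to the distance from the solution. Known analyses therefore need errors that shrink with the conditioning. For example, Vasin et al. [19] prove linear convergence of the extragradient method for $m$-quasi-strongly monotone, $L$-Lipschitz equations when the relative error is $O(\sqrt{m/L})$. In smooth minimization, by contrast, gradient descent tolerates every relative error below one [15], because there is an objective function to decrease.

This raises a natural question: can a variational inequality, which has no such function, be solved efficiently under a *fixed* relative error? We answer it affirmatively for the class highlighted in [21].

**Main result** (Theorem 4.2, Lipschitz case). *Let $F$ be semistrictly quasimonotone, compact-valued and $L$-Lipschitz in the Hausdorff metric, with a dual solution within distance $R$ of $x^0\in C$. Take $\mu=1/L$, $\varepsilon>0$ and $\rho\in(0,1)$. Suppose that an evaluation at $x$ returns any vector $g$ with*

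$$\|g-\xi\|\le\rho\max\{\varepsilon,e(x,g)\}\quad\text{for some }\xi\in F(x).$$

*Then Algorithm 3.1 finds a point with residual at most $(1+\rho)\varepsilon$ within $c(\rho)(1+LR/\varepsilon)^p$ evaluations, where $p\le2+1300/\ln(1/\rho)$.*

In particular, persistent absolute errors of size $\sigma$ allow residual $3\sigma$ at a cost polynomial in $LR/\sigma$. When $C=\mathbb R^n$, the search needs only the direction of each value, up to any fixed angle smaller than $90^\circ$. We know of no earlier polynomial bound under a fixed relative error for pseudomonotone or semistrictly quasimonotone mappings.

The proof uses the dual solutions of the problem restricted to balls. These points are never computed. The method maintains a vector that is positively correlated with the directions towards them, and it enlarges the ball without accumulating a loss of correlation. This cannot continue once the ball is much larger than $R$, so some evaluation must reveal a small residual.

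Ball-constrained subproblems have been used in convex minimization [5], and errors measured against computed quantities are familiar from Solodov and Svaiter [16]. Our lower bounds use the resisting oracles of Nemirovski and Yudin [14], with ingredients from [2, 10, 11].

## 2. Preliminaries

We write $B(x,r)$ for the open ball and $(y,z)$ for the open segment.

**Definition 2.1.** The mapping $F$ is

1. *pseudomonotone* if $\langle\eta,y-z\rangle\ge0$ implies $\langle\xi,y-z\rangle\ge0$, for all $y,z\in C$, $\eta\in F(z)$ and $\xi\in F(y)$;
2. *quasimonotone* if the same conclusion follows from $\langle\eta,y-z\rangle>0$;
3. *semistrictly quasimonotone* if it is quasimonotone and, whenever $\langle\eta,y-z\rangle>0$ for some $\eta\in F(z)$, there are $z'\in(\frac{y+z}2,y)$ and $\eta'\in F(z')$ with $\langle\eta',y-z\rangle>0$.

Pseudomonotone mappings are semistrictly quasimonotone. Item 3 is slightly weaker than the definition in [21], which requires the last inequality for every $\eta'\in F(z')$.

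Fix $\rho\in(0,1)$ and $\varepsilon>0$, and put $c_0:=(\sqrt\rho-\rho)/2$. Our assumptions are the following.

**(H1)** $F$ is semistrictly quasimonotone and $\mathrm{SOL}_D(F,C)\ne\emptyset$.

**(H2)** We know $\delta\in(0,c_0\mu\varepsilon]$ such that, for all $x,z\in C$ with $\|x-z\|\le\delta$ and all $\xi\in F(x)$, some $\eta\in F(z)$ satisfies $\|\eta-\xi\|\le c_0\varepsilon$.

**(H3)** An evaluation at $x\in C$ returns a vector $g$ with $\|g-\xi\|\le\rho\max\{\varepsilon,e(x,g)\}$ for some $\xi\in F(x)$. Both $\xi$ and $g$ may depend arbitrarily on the history.

If $F$ is compact-valued and $L$-Lipschitz, then (H2) holds with $\mu=1/L$ and $\delta=c_0\varepsilon/L$. If $C$ is compact and $F$ is continuous with compact values, a suitable $\delta$ exists.

We use two standard results.

**Lemma 2.2** (Fan [8]). *Let $X$ be compact and convex, and let $D(z)\subseteq X$ be closed for each $z\in X$. If $\operatorname{conv}\{z_1,\dots,z_m\}\subseteq\bigcup_iD(z_i)$ for every finite subset of $X$, then $\bigcap_{z\in X}D(z)\neq\emptyset$.*

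**Lemma 2.3** ([4, Lemma 2.2]). *For $x,g\in\mathbb R^n$, the function $\alpha\mapsto\|x-P_C(x-\alpha g)\|/\alpha$ is nonincreasing on $(0,\infty)$.*

For the analysis, extend $F$ to $\mathbb R^n$ by $F(z):=\{z-P_C(z)\}$ for $z\notin C$. We say that $y$ *dominates* $z$ if $\langle\eta,z-y\rangle\ge0$ for all $\eta\in F(z)$. The points dominating a given $z$ form a closed convex set. A dual solution dominates every point of $\mathbb R^n$.

**Lemma 2.4.** *Under (H1), the extended mapping is semistrictly quasimonotone. If $y$ does not dominate $z$, then $(y,z)$ contains points arbitrarily close to $y$ that $y$ does not dominate.*

*Proof.* Outside $C$, the extension is the gradient of the convex function $\phi=\frac12\operatorname{dist}(\cdot,C)^2$. Let $\langle\eta,y-z\rangle>0$ with $\eta\in F(z)$. If $y,z\in C$, (H1) applies. If $z\notin C$, then $\phi$ and its derivative in the direction $y-z$ are positive on all of $[z,y]$. If $z\in C$ and $y\notin C$, then $\langle\nabla\phi(w),w-z\rangle\ge\phi(w)>0$ at $w=y$ and at all nearby $w$. This proves the first claim. The second follows by iterating item 3 of Definition 2.1. □

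The normalized local dual solutions are

$$W(x,r):=\{v\in\mathbb R^n:\ \|v\|\le1,\ x+rv\text{ dominates every point of }B(x,r)\}.$$

Part (i) of the next lemma rests on an observation of Daniilidis and Hadjisavvas [7]. We include the proof.

**Lemma 2.5.** *Under (H1), for all $x\in\mathbb R^n$ and $r>0$:*

*(i) $W(x,r)\neq\emptyset$;*

*(ii) if $v\in W(x,r)$, then $x+rv$ dominates every $z$ with $\langle v,z-x\rangle<r$.*

*Proof.* (i) Apply Lemma 2.2 to the closed ball, with $D(z)$ the set of its points that dominate $z$. Suppose that the covering condition fails. Then some convex combination $y$ of $z_1,\dots,z_m$, with positive weights, satisfies $\langle\eta_i,y-z_i\rangle>0$ for suitable $\eta_i\in F(z_i)$ and all $i$.

By Lemma 2.4 there are $y'\in(y,z_1)$ and $\eta'\in F(y')$ with $\langle\eta',y'-z_1\rangle>0$, where $y'$ is so close to $y$ that $\langle\eta_i,y'-z_i\rangle>0$ for all $i$. Quasimonotonicity gives $\langle\eta',y'-z_i\rangle\ge0$ for all $i$. But $y'$ is also a convex combination of the $z_i$ with positive weights. Summing with these weights gives $0>0$.

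(ii) Put $y=x+rv$. Either $y\in B(x,r)$, or $\|v\|=1$ and $\langle v,z-y\rangle<0$. In both cases the points of $(y,z)$ near $y$ lie in $B(x,r)$, so $y$ dominates them. Apply Lemma 2.4. □

For $\|v\|\le1$, define the unit vector $\hat v:=(v,\sqrt{1-\|v\|^2})\in\mathbb R^{n+1}$. The next lemma compares the dual solutions of two balls.

**Lemma 2.6.** *Assume (H1). Let $v\in W(x,r)$, $u\in\mathbb R^n$ and $0<q\le r-\langle v,u\rangle$. Then some $v'\in W(x+u,q)$ satisfies*

$$r\langle\hat v,\hat v'\rangle-\langle v',u\rangle\ge q.\tag{2.1}$$

*Consequently,*

$$\langle v-v',u\rangle\ge\frac r2\|v-v'\|^2-\bigl(r-\langle v,u\rangle-q\bigr).\tag{2.2}$$

*Proof.* Put $x'=x+u$. Every $z\in B(x',q)$ satisfies $\langle v,z-x\rangle<r$, so $x+rv$ dominates $B(x',q)$ by Lemma 2.5(ii). By Lemma 2.5(i), so does some $y_0$ with $\|y_0-x'\|\le q$.

In $\mathbb R^{n+1}$, let $X=(x',0)$ and $Y=(x,0)+r\hat v$. Then

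$$\|Y-X\|\ge\langle\hat v,Y-X\rangle=r-\langle v,u\rangle\ge q.$$

Let $Y'$ be the last point of the segment from $(y_0,0)$ to $Y$ that is within distance $q$ of $X$. Then

$$\|Y'-X\|=q,\qquad\langle Y'-X,Y-Y'\rangle\ge0.$$

The last coordinate of $Y'$ is nonnegative, so $Y'=X+q\hat v'$ for some $v'$ with $\|v'\|\le1$. The point $x'+qv'$ is a convex combination of $y_0$ and $x+rv$, hence $v'\in W(x',q)$. The displayed inequality says $\langle\hat v',Y-X\rangle\ge q$, which is (2.1). Inequality (2.2) follows from $1-\langle\hat v,\hat v'\rangle\ge\frac12\|v-v'\|^2$. □

## 3. Algorithm

The following parameters depend only on $\rho$:

$$\omega=\frac\rho{1-\rho},\qquad t=\frac1{1+100\omega},\qquad K=\frac1{1-t}=1+\frac1{100\omega},$$

$$h=\frac1{1+8K},\qquad N=\lceil8/h\rceil,\qquad\nu=\frac{\rho(1-\rho)}{100}.$$

Note that $1+\nu\le K$.

**Algorithm 3.1.** For $x\in\mathbb R^n$, a scale $S>0$ and an integer $k\ge0$, the procedure $Q(x,S,k)$ is defined by three cases.

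**Step A** ($S\le\delta/2$). Let $\bar x=P_C(x)$. If $\|\bar x-x\|\ge S$, return $(\bar x-x)/\|\bar x-x\|$. Otherwise evaluate at $\bar x$ to obtain $g$. If $e(\bar x,g)\le\varepsilon$, **stop the whole algorithm** and output $\bar x$. If not, find $\alpha\in(0,\mu]$ such that

$$A:=P_C(x-\alpha g)\quad\text{satisfies}\quad\|A-x\|=S/\sqrt{1-\rho},$$

and return $(A-x)/S$.

**Step B** ($S>\delta/2$, $k=0$). Return $\sqrt{1+\rho}\;Q(x,S/(1+\nu),1)$.

**Step C** ($S>\delta/2$, $k\ge1$). Set $a:=Q(x,S,k-1)$. Repeat the following $N$ times, and then return $a$:

$$b:=Q(x+tSa,\ S/K,\ k+1),\qquad a:=\frac{(1-h)a+hb}{1-\frac12ht\|a-b\|^2}.\tag{3.1}$$

**Main loop.** Choose $x^0\in C$, put $S_j=(1+\nu)^j\delta/2$, and execute $Q(x^0,S_j,1)$ for $j=0,1,2,\dots$. For $j\geq1$, this call begins with the call of index $j-1$, whose result is reused.

**Remark 3.2.** The method does not need the distance to a solution. It uses one inexact, arbitrarily selected element of $F$ per evaluation, whereas the linesearch and cuts in [21] involve whole values of $F$. Finding $\alpha$ requires no further evaluation. The recursion is finite, since each nested call either lowers $k$ at the same scale or divides the scale by at least $1+\nu$.

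We now show that all steps are well defined and that they preserve the following property. Assumptions (H1)–(H3) are in force.

**Definition 3.3.** A vector $a$ is a *$\lambda$-certificate at $(x,S)$* if

$$1-\langle v,a\rangle\le\lambda\,\frac{S-r}{tS}\qquad\text{for all }r\in(0,S]\text{ and }v\in W(x,r).$$

Its *excess* is $E(a):=(\|a\|^2-1)/\omega$.

Taking $r=S$ and using Lemma 2.5(i), we see that every certificate has $E(a)\ge0$.

**Lemma 3.4.** *Step A is well defined. If it returns $a$, then $a$ is a $1$-certificate at $(x,S)$ and $E(a)\le1$.*

*Proof.* The bound on $E(a)$ follows from $1/(1-\rho)=1+\omega$. Let $r\le S$, $v\in W(x,r)$ and $y=x+rv$. It suffices to prove $\langle v,a\rangle\ge r/S$.

Suppose first that $\|\bar x-x\|\ge S$. For $0<s<r$, the point $z=x+sa$ lies outside $C$, and $F(z)$ consists of a negative multiple of $a$. Since $y$ dominates $z$, we get $r\langle v,a\rangle\ge s$. Hence $\langle v,a\rangle\ge1$.

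Now suppose that $\|\bar x-x\|<S$ and $e:=e(\bar x,g)>\varepsilon$. Put $\varphi(\alpha)=\|x-P_C(x-\alpha g)\|$. Since $I-P_C$ is nonexpansive,

$$\varphi(\mu)\ge\mu e-S\ge(1-c_0)\mu e.$$

We have $c_0\le\min\{1/8,(1-\rho)/2\}$, and therefore $\varphi(0)<S/\sqrt{1-\rho}\le\mu\varepsilon/4<\varphi(\mu)$. Thus $\alpha$ exists by continuity, and Lemma 2.3 gives

$$\|x-A\|/\alpha\ge(1-c_0)e.\tag{3.2}$$

Assume for contradiction that $\langle v,A-x\rangle<r$. By Lemma 2.5(ii), $y$ dominates every $z\in(y,A)$. Take such a $z$ close to $y$.

If $y\notin C$, then $z\notin C$ and $\langle z-P_C(z),A-z\rangle<0$. This contradicts domination.

If $y\in C$, then $z\in C$. Also $\|z-\bar x\|\le\delta$, because $\|y-\bar x\|\le\|y-x\|\le\delta/2$. By (H2) and (H3), some $\eta\in F(z)$ has $\|\eta-g\|<(\rho+c_0)e$. Since $\|x-y\|^2\le(1-\rho)\|x-A\|^2$,

$$2\langle x-A,y-A\rangle\ge\rho\|x-A\|^2+\|y-A\|^2\ge2\sqrt\rho\,\|x-A\|\,\|y-A\|.$$

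The projection inequality and (3.2) now yield

$$\langle g,y-A\rangle\ge\alpha^{-1}\langle x-A,y-A\rangle\ge\sqrt\rho(1-c_0)e\|y-A\|\ge(\rho+c_0)e\|y-A\|.$$

Hence $\langle\eta,y-A\rangle>0$, which again contradicts domination. □

**Lemma 3.5.** *Let $a$ be an $8$-certificate at $(x,S/(1+\nu))$ with $E(a)\le2$. Then $\sqrt{1+\rho}\,a$ is an $8\sqrt2$-certificate at $(x,S)$ with excess at most $4$.*

*Proof.* The excess bound follows from $(1+\rho)(1+2\omega)=1+(3+\rho)\omega$. For $r\le S/(1+\nu)$, the required inequality follows by multiplying the given one by $\sqrt{1+\rho}\in(1,\sqrt2)$.

Let $S/(1+\nu)<r\le S$ and $v\in W(x,r)$. Lemma 2.6 with $u=0$ gives $v'\in W(x,S/(1+\nu))$ with $\langle\hat v,\hat v'\rangle\ge1-\nu$. We know that $\langle v',a\rangle\ge1$. The components of $(a,0)$ and $\hat v$ orthogonal to $\hat v'$ therefore have norms at most $\sqrt{2\omega}$ and $\sqrt{2\nu}$, respectively. Thus

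$$\langle v,a\rangle\ge1-\nu-2\sqrt{\nu\omega}\ge1-0.21\rho\ge(1+\rho)^{-1/2}.$$

The last inequality holds at $\rho=0$ and $\rho=1$, and hence between them by convexity. □

Enlarging the scale has increased both $\lambda$ and the excess. The next lemma shows that (3.1) repairs both.

**Lemma 3.6.** *Let $a$ be a $\lambda$-certificate at $(x,S)$ with $4\le\lambda\le12$. Let $b$ be an $8$-certificate at $(x+tSa,S/K)$, and suppose that $E(a),E(b)\le4$. Put*

$$\ell=\tfrac12ht\|a-b\|^2,\qquad a^+=\frac{(1-h)a+hb}{1-\ell},\qquad\lambda^+=\max\{4,\lambda-h+18\ell\}.$$

*Then $\ell\le2/9$, the vector $a^+$ is a $\lambda^+$-certificate at $(x,S)$, and*

$$E(a^+)\le(1-h)E(a)+hE(b)-144\ell.\tag{3.3}$$

*Proof.* Since $\|a\|^2,\|b\|^2\le1+4\omega\le1/t$, we have $\ell\le2h\le2/9$.

Put $\tilde a=(1-h)a+hb$ and $m=(1-h)\|a\|^2+h\|b\|^2$. From $h\le(1-t)/8$ we obtain $(1-h)/t\ge1+87\omega\ge m+72\omega$. Therefore

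$$\|\tilde a\|^2=m-\frac{2\ell(1-h)}t\le m(1-\ell)^2-144\ell\omega.$$

Dividing by $(1-\ell)^2$ proves (3.3). In particular, $\|a^+\|^2\le1/t$.

Fix $r\in(0,S]$ and $v\in W(x,r)$, and write

$$\tau=tS,\qquad s=S/K=S-\tau,\qquad\theta=(S-r)/\tau,\qquad d=1-\langle v,a\rangle.$$

Then $d\le\lambda\theta$, and $q_0:=r-\tau\langle v,a\rangle=s+\tau(d-\theta)$. We claim that

$$1-\langle v,b\rangle\le\max\{d-\theta,\ 8K(\theta-d)\}+\frac\tau{2r}\|a-b\|^2.\tag{3.4}$$

If $q_0\le0$, then $8K(\theta-d)\ge8/t\ge1+\|b\|$, and (3.4) is immediate. Otherwise apply Lemma 2.6 with $u=\tau a$ and $q=\min\{q_0,s\}$. It gives $v'\in W(x+\tau a,q)$ with

$$\begin{aligned}\langle v-v',b\rangle&\ge\frac r{2\tau}\|v-v'\|^2-\frac{q_0-q}\tau-\|v-v'\|\,\|a-b\|\\&\ge-\frac{q_0-q}\tau-\frac\tau{2r}\|a-b\|^2.\end{aligned}$$

Since $b$ is an $8$-certificate, we also have $1-\langle v',b\rangle\le8(s-q)/(ts)$. If $d\ge\theta$, then $q=s$ and $(q_0-q)/\tau=d-\theta$. If $d<\theta$, then $q=q_0$ and $8(s-q)/(ts)=8K(\theta-d)$. This proves (3.4).

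Because $8Kh=1-h$, it follows that

$$1-\langle v,\tilde a\rangle\le\max\{d-h\theta,(1-h)\theta\}+\frac{\ell S}r\le(\lambda-h)\theta+\frac{\ell S}r.$$

If $r\ge S/2$, then $S/r\le1+2\theta$. Using $\lambda\le12$ and $\ell\le2/9$, we get

$$1-\langle v,a^+\rangle\le\frac{\lambda-h+2\ell}{1-\ell}\,\theta\le(\lambda-h+18\ell)\theta.$$

If $r<S/2$, then $4\theta>2/t\ge1+\|a^+\|$, so $1-\langle v,a^+\rangle\le4\theta$. □

**Proposition 3.7.** *Every call $Q(x,S,k)$ is well defined. If it returns a vector $a$, then $E(a)\le1+3^{1-k}$. Moreover, $a$ is an $8\sqrt2$-certificate at $(x,S)$ if $k=0$, and an $8$-certificate if $k\ge1$.*

*Proof.* We use induction on the recursion. Lemmas 3.4 and 3.5 cover Steps A and B.

In Step C, start with $\lambda=8\sqrt2$ and consider $\Phi=\lambda+E(a)/8$. Initially $\Phi\le12$. By Lemma 3.6, each update keeps $E(a)$ in $[0,4]$ and gives

$$\Phi^+\le\max\{9/2,\ \Phi-h/2\}.$$

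Thus $\lambda\le12$ throughout, so the lemma remains applicable. After $N\ge8/h$ updates, $\lambda\le\Phi\le8$. Finally, $E(b)\le1+3^{-k}$ at every update, so (3.3) gives

$$E(a)\le1+3^{-k}+(1-h)^N3^{2-k}\le1+3^{1-k}.\qquad\square$$

## 4. Convergence analysis

Define

$$p:=2+\frac{13}{\ln K}.$$

By concavity, $\ln K\ge\frac1{100}\ln(1+1/\omega)=\frac1{100}\ln(1/\rho)$. Hence $p\le2+1300/\ln(1/\rho)$. Below, $c(\rho)$ denotes positive constants depending only on $\rho$.

**Lemma 4.1.** *For $S\ge\delta/2$, the call $Q(x,S,1)$ makes at most $3(2KS/\delta)^p$ evaluations.*

*Proof.* Let $T(S,k)$ be the largest possible number of evaluations in a call with parameters $S,k$, and put $\gamma=\min\{1,p\nu\}$. We prove by induction that

$$T(S,k)\le(2KS/\delta)^p(1+\gamma2^k)\qquad\text{for }S>\delta/(2K).$$

All nested calls stay in this range, and the bound is clear for Step A. For Step B it follows from $1+2\gamma\le(1+\gamma)^2\le(1+\nu)^p(1+\gamma)$.

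For Step C we have $T(S,k)\le T(S,k-1)+NT(S/K,k+1)$. It is therefore enough to show that $N(4+1/\gamma)\le K^p$. We have

$$N\le73K,\qquad p\ge2,\qquad p(K-1)\ge1,\qquad\frac1\nu=\frac1{K-1}+200+10^4(K-1).$$

Thus $4+1/\gamma\le106+5000(K-1)\le5000K$, and

$$N(4+1/\gamma)\le365000K^2\le\exp(13)K^2=K^p.\qquad\square$$

**Theorem 4.2.** *Assume (H1)–(H3), and let $R=\operatorname{dist}(x^0,\mathrm{SOL}_D(F,C))$. Algorithm 3.1 stops after at most*

$$c(\rho)(1+R/\delta)^p$$

*evaluations. Its output $\bar x\in C$ satisfies $e(\bar x,\xi)\le(1+\rho)\varepsilon$ for some $\xi\in F(\bar x)$, and $\|\bar x-x^0\|\le c(\rho)(R+\delta)$.*

*Proof.* Let $x^*$ be the dual solution nearest to $x^0$. Let $J$ be the first index with $S_J>R\sqrt{1+2\omega}$, so that $S_J\le c(\rho)(R+\delta)$. Then $v=(x^*-x^0)/S_J$ belongs to $W(x^0,S_J)$. If $Q(x^0,S_J,1)$ returned a vector $a$, Proposition 3.7 would give

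$$1\le\langle v,a\rangle\le R\sqrt{1+2\omega}/S_J<1.$$

So the algorithm stops no later than during this call. The call contains all earlier ones, and Lemma 4.1 gives the count.

At termination, $e(\bar x,g)\le\varepsilon$ and hence $\|g-\xi\|\le\rho\varepsilon$. The residual bound follows because $e(\bar x,\cdot)$ is $1$-Lipschitz.

Finally, by induction on the recursion, all centers used within $Q(x,S,k)$ lie within $S\sqrt{1+4\omega}$ of $x$. Projection onto $C$ does not increase the distance to $x^0\in C$. □

**Corollary 4.3** (directions only). *Let $C=\mathbb R^n$ and assume (H1) and (H2). Suppose that each evaluation selects some $\xi\in F(x)$ and, if $\xi\ne0$, reports a nonzero vector at angle at most $\arcsin\rho$ from $\xi$. Run Algorithm 3.1 without its stopping test, with Step A returning $-g/(\sqrt{1-\rho}\,\|g\|)$. Then $\|\xi\|\le\varepsilon$ at one of the first $c(\rho)(1+R/\delta)^p$ evaluations.*

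*Proof.* Suppose not. Rescale each reported $g$ so that $g-\xi\perp\xi$, which does not change the run. Then $\|g-\xi\|\le\rho\|g\|$ and $\|g\|\ge\|\xi\|>\varepsilon$. Thus (H3) holds and the stopping test is never met, contrary to Theorem 4.2. □

This covers the usual relative error model $\|g-\xi\|\le\rho\|\xi\|$ of [15, 19]. In that model the test $\|g\|\le(1+\rho)\varepsilon$ is met within the stated number of evaluations, and it certifies $\|\xi\|\le\frac{1+\rho}{1-\rho}\varepsilon$.

**Corollary 4.4** (linear convergence). *Assume (H1). Let $F$ be compact-valued and $L$-Lipschitz, let $\mu=1/L$, and suppose that evaluations satisfy $\|g-\xi\|\le\rho\,e(x,g)$. Suppose also that, for some $m>0$,*

$$m\operatorname{dist}(x,\mathrm{SOL}_D(F,C))\le e(x,\xi)\qquad(x\in C,\ \xi\in F(x)).$$

*Restart Algorithm 3.1 from each output, with $\varepsilon_i=2^{-i}\varepsilon_0$ and $\delta_i=c_0\varepsilon_i/L$. Then the outputs converge R-linearly to a dual solution, and every run after the first uses at most $c(\rho)(1+L/m)^p$ evaluations.*

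*Proof.* Run $i\ge1$ starts within $4\varepsilon_i/m$ of $\mathrm{SOL}_D(F,C)$. Theorem 4.2 bounds its cost, and bounds its displacement by $c(\rho)(1/m+1/L)\varepsilon_i$. These displacements decrease geometrically, and $\mathrm{SOL}_D(F,C)$ is closed. □

We finish with two constructions that show the limits of Theorem 4.2. In both, $C=\mathbb R^n$, $x^0=0$ and $\mu=1$, the mapping is single-valued, and a method's output counts as one of its evaluation points. The first shows that the exponent must exceed $2$, and must tend to infinity as $\rho\to1$.

**Theorem 4.5.** *Let $\rho\in(0,1)$, $T\ge1$ and $n\ge2T$. For every deterministic method there is a pseudomonotone $f:\mathbb R^n\to\mathbb R^n$ such that*

$$\|f(y)-f(y')\|^2\le2\|y-y'\|\quad\text{for all }y,y',$$

*and $f$ has a zero of norm at most $c(\rho)T^{(\arccos\rho)/\pi}$. Moreover, there are answers satisfying (H3) for which $\|f\|=1$ at the first $T$ evaluation points.*

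Here (H1) and (H2) hold with $\varepsilon=1/2$ and $\delta=c_0^2/8$. Thus no deterministic method satisfies Theorem 4.2 with an exponent below $\pi/\arccos\rho$.

*Proof.* **The vectors.** Let $\beta=(\arcsin\rho)/\pi$, and put $w(z)=|1-z|^{-2\beta}$ on the unit circle. Choose a basis $u_1,\dots,u_T$ of $\mathbb R^T$ with

$$\langle u_i,u_j\rangle=\int z^{i-j}w\Big/\int w.$$

These are unit vectors. By [11], for $k=|i-j|$,

$$\langle u_i,u_j\rangle=\frac{\Gamma(1-\beta)\Gamma(k+\beta)}{\Gamma(\beta)\Gamma(k+1-\beta)}\asymp(1+k)^{2\beta-1},$$

with constants depending only on $\rho$. Hence a suitable multiple $y^*$ of $\sum_i u_i$ satisfies $\langle u_i,y^*\rangle\ge2$ for all $i$, and $\|y^*\|\le c(\rho)T^{1/2-\beta}$. Note that $1/2-\beta=(\arccos\rho)/\pi$.

Following Helson and Szegő [10], we show that

$$|\langle u,u'\rangle|\le\rho\|u\|\|u'\|\quad\text{for }u\in\operatorname{span}\{u_i:i\le k\},\ u'\in\operatorname{span}\{u_i:i>k\}.\tag{4.1}$$

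Let $P_1,P_2$ be the polynomials corresponding to $u,u'$. The function $(1-z)^{-2\beta}$ belongs to the Hardy space $H^1$, and on the circle it equals $w\exp(\mathrm i\phi)$ with $|\phi|\le\pi\beta$. Since $P_2\overline{P_1}$ contains only positive powers of $z$, we have $\int P_2\overline{P_1}\,w\exp(\mathrm i\phi)=0$. Now (4.1) follows from $|1-\cos(\pi\beta)\exp(\mathrm i\phi)|\le\rho$ and the Cauchy–Schwarz inequality.

**The mapping.** For $s\in(k-1,k]$, where $1\le k\le T$, let

$$D_s=\Bigl\{y:\ \langle u_i,y\rangle\ge2\ \ (i<k),\quad\langle u_k,y\rangle\ge3-\frac1{s-k+1}\Bigr\}.$$

These sets decrease with $s$. For each $y$, the function $s\mapsto\operatorname{dist}(y,D_s)$ is continuous and vanishes for small $s$. If $\operatorname{dist}(y,D_T)\ge1$, choose $s(y)$ at which this distance equals $1$. Otherwise set $s(y)=T$. Define

$$f_0(y)=y-P_{D_{s(y)}}(y).$$

Then $\|f_0\|\le1$ and $f_0(y^*)=0$.

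Any two points can be labelled so that $s(y)\le s(y')$ and $\|f_0(y)\|\ge\|f_0(y')\|$. Since $y'-f_0(y')\in D_{s(y)}$,

$$\langle f_0(y),y-y'\rangle\ge\langle f_0(y),f_0(y)-f_0(y')\rangle\ge\tfrac12\|f_0(y)-f_0(y')\|^2.$$

This gives the continuity estimate. It also gives pseudomonotonicity, because either $f_0(y)=f_0(y')$ or the left side is positive.

**The answers.** Let $V_k=\{u_{k+1},\dots,u_T\}^\perp$, which has dimension $k$. If $y\in V_{k-1}$, then $\operatorname{dist}(y,D_k)\ge2$. So $f_0(y)$ is a unit vector in $\operatorname{span}\{u_1,\dots,u_k\}$. By (4.1), it makes an angle at most $\arcsin\rho$ with $V_k$. Rescaling its projection as in Corollary 4.3 gives $g\in V_k$ with $\|g-f_0(y)\|\le\rho\|g\|$.

Build an isometry $U:\mathbb R^T\to\mathbb R^n$ during the run. After the $k$th query $y_k$, extend $U$ from $V_{k-1}$ to $V_k$, choosing the new direction orthogonal to $y_1,\dots,y_k$. This is possible because $n\ge2T$. For the completed isometry, $U^*y_k$ lies in $V_{k-1}$ and is already determined at step $k$. Answer with the corresponding vector $Ug$. The mapping $f=Uf_0U^*$ has all the asserted properties. □

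The second construction shows that semistrict quasimonotonicity cannot simply be deleted from (H1). This remains so even when the solution is unique, is a dual solution, and satisfies an error bound.

**Proposition 4.6.** *There is an absolute constant $L_0$ with the following property. Let $\rho\in(0,1)$, $T\ge1$ and $n\ge2T+1$. For every deterministic method there are an $L_0$-Lipschitz $f:\mathbb R^n\to\mathbb R^n$ and a zero $x^*$ of $f$, with $\|x^*\|=16/\rho$, such that*

$$\langle f(y),y-x^*\rangle\ge\frac{\rho^2}{64}\|y-x^*\|^2\quad\text{for all }y.$$

*Moreover, there are answers satisfying (H3) for which $\|f\|\ge1/2$ at the first $T$ evaluation points.*

*Proof.* Benyamini and Sternfeld [2] proved that the unit sphere of $\ell^2$ is a Lipschitz retract of the unit ball. Extend such a retraction $b$ by $b(w)=w/\|w\|$ outside the ball. Then $\langle b(w),w\rangle\ge-1$ everywhere. Put $R=16/\rho$ and $m=\rho^2/32$.

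Maintain a linear isometry $U$ from a subspace of $\mathbb R^n$ into $\ell^2$. At a query $y$, enlarge its domain by at most two dimensions, so that the domain contains $y$ and the range contains $b(Uy)$. Answer $g=U^{-1}b(Uy)+my$. This vector has norm at least $1/2$.

After $T$ queries, extend $U$ to a hyperplane $X$ and write $\mathbb R^n=X\times\mathbb R$. Set $x^*=(0,R)$ and

$$f(w,s)=\bigl(\max\{0,1-|s|\}\,U^*b(Uw)+mw,\ \ m(s-R)\bigr).$$

This mapping is Lipschitz with an absolute constant. At each query point, $\|f\|\ge\|g\|$ and $\|f-g\|=mR=\rho/2\le\rho\|g\|$.

Let $y=(w,s)$. If $|s|\ge1$, then $\langle f(y),y-x^*\rangle=m\|y-x^*\|^2$. If $|s|<1$, this inner product is at least $m\|y-x^*\|^2-1$, and $\frac m2\|y-x^*\|^2\ge mR^2/8=1$. The asserted inequality follows in both cases. □

## 5. Concluding remarks

With exact evaluations, a single dual solution can replace generalized monotonicity [20, 21]. With errors, the two hypotheses behave very differently. A dual solution alone gives no dimension-free deterministic bound at any fixed relative error. Adding semistrict quasimonotonicity gives a polynomial bound at every relative error below one.

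For the class (H1)–(H3), the optimal dimension-free deterministic exponent $p^*(\rho)$ of $R/\delta$ satisfies

$$\frac\pi{\arccos\rho}\le p^*(\rho)\le2+\frac{1300}{\ln(1/\rho)}.$$

Both bounds tend to $2$ as $\rho\to0$ and to infinity as $\rho\to1$. We have not determined the exact value, and our lower bound uses Hölder rather than Lipschitz mappings. The constants in Algorithm 3.1 are large, so we make no claim of practical efficiency. Unlike the method of [21], ours requires a known modulus of continuity. It also remains open whether quasimonotonicity without semistrictness is enough in Theorem 4.2.
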